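# Cyclic Cost-Sharing in a Linear Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost-sharing heuristic for Bayesian knowledge bases (BKBs) is defined by a cyclic system of equations, which Shimony, Domshlak and Santos solve by linear programming. We ask what is gained computationally when no node hands out more than its own cost. We show that policy iteration then solves the equations exactly in at most $m-n$ rounds, for $n$ I-nodes and $m$ S-nodes, and that this bound is attained. The bound holds for every transient Markov decision process or turn-based stochastic game whose entrywise maximum transition matrix has spectral radius at most 1. It also gives strongly polynomial algorithms for cost-sharing with max operators and negative terms. The threshold is sharp: if mutually exclusive children are counted only once, cost-sharing can simulate any discounted game at spectral radius $1+\varepsilon$, and the number of rounds can be superpolynomial.

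## 1 INTRODUCTION

The cost-sharing heuristic of Charniak and Husain [5] estimates the cost of a proof by dividing the cost of each node among the nodes that may use it. Shimony, Domshlak and Santos [17] extended it to Bayesian knowledge bases, where cycles turn the definition into a system of equations. They observe that propagating costs around the cycles need not terminate, and they use a linear program instead. They also remark that max operators or negative terms would make such equations NP-hard. For unrestricted coefficients this is correct [6].

The coefficients of cost-sharing, however, are shares, and the shares of a node ordinarily add up to at most one. Neither the linear program nor the hardness remark uses this fact. Does conservation of cost make the equations easier to solve?

The natural repair of propagation is to solve the linear equations for the currently chosen supports, and then choose again. This is Howard's policy iteration [12], extended to games by Hoffman and Karp [11]. For $n$ states and $m$ actions, the bounds of [19, 10, 16, 1] culminate in

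$$O\left(\frac{m-n}{1-\gamma}\log\frac1{1-\gamma}\right)$$

iterations as $\gamma\to1$. Here $\gamma$ is the discount factor or, in the version of Akian and Gaubert [1], the largest spectral radius of a policy. In cost-sharing, $1-\gamma$ can be exponentially small. In that regime policy iteration can take exponentially many iterations on general problems [7], even deterministic ones [20].

The closest earlier results concern optimal stopping, or equivalently obstacle and linear complementarity problems with M-matrices. There each node has two rules, one of them a constant, and linear iteration bounds are known [4, 3, 8, 15]. For equations with both min and max, a halting condition places the problem in UP $\cap$ coUP [6], and a recent preprint gives a quasipolynomial algorithm for turn-based stochastic games [13]. Fixed-point methods for Euclidean and $\ell_1$ contractions [18, 21] are polynomial, but their operation counts depend on the numerical precision.

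We show that conservation removes the dependence on $\gamma$ altogether. The exact worst case is $m-n$ rounds, with any number of rules per node, and also against an opponent. The proof follows Ye's plan [19] of eliminating actions permanently, but uses a different certificate of elimination. We also prove a geometric rate of convergence that depends on neither $\gamma$ nor $m$. The refinement used in [17], which counts mutually exclusive children once, can break conservation. We show that it then admits no polynomial bound on the number of rounds.

Section 2 reviews BKBs, starting from an example, and Section 3 sets up policy iteration. Section 4 proves the upper bounds. Section 5 gives the resulting algorithm and traces it. Section 6 contains the lower bounds.

## 2 BAYESIAN KNOWLEDGE BASES

In the running example of [17], two states $i1$ and $i2$ can each be assumed outright or derived from the other. Both also support the evidence, so each passes half of its cost around the cycle:

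$$c(i1)=\min\{10,\ 1+c(i2)/2\},\qquad c(i2)=\min\{5,\ 1+c(i1)/2\}.$$

Propagation from $(10,5)$ approaches the solution $(2,2)$ without ever reaching it. We return to this example in Section 5.

### 2.1 THE COST-SHARING EQUATIONS

**Definition 1** *A* BKB *has $n$* I-nodes, *partitioned into* cells, *and $m$* S-nodes. *Each S-node $s$ has a weight $w(s)>0$, an I-node as its* head, *and a set $\mathrm{tail}(s)$ of I-nodes. No tail contains another member of the cell of its head. Any two S-nodes with the same head have, in their respective tails, two different members of some cell.*

A cell consists of the mutually exclusive states of one random variable. An *inference* is an acyclic set of S-nodes in which every tail member is also a head, and which involves at most one member of each cell.

We say that $u$ *supports* $v$ if $u$ is in the tail of an S-node with head $v$. Paths and strongly connected components refer to this relation. Writing $S_v$ for the set of S-nodes with head $v$, which we assume nonempty, the equations of [17] are

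$$c(v)=\min_{s\in S_v}\Big(w(s)+\sum_{u\in \mathrm{tail}(s)}\frac{c(u)}{k(u)}\Big). \qquad (1)$$

### 2.2 DIVISORS

The *divisor* $k(u)$ may be any positive integer that bounds the number of uses of $u$ in an inference. If $u$ supports nothing, we put $k(u)=1$. Otherwise there are three natural choices, each at least as large as the next:

- The *edge count* is the number of S-nodes with $u$ in their tail. This is the basic rule of [5].
- The *head count* is the number of I-nodes that $u$ supports.
- The *cell count* is the number of cells containing those I-nodes. This is how we read the count of consistent I-nodes in [17].

**Definition 2** *Let $d(u)$ be the number of I-nodes that $u$ supports within its own strongly connected component. A divisor is* conservative *if $k(u)\ge d(u)$ for all $u$.*

The edge and head counts are always conservative. The cell count is conservative whenever no I-node supports two members of one cell inside its own component. The maximum of the cell count and $d(u)$ is always conservative, and agrees with the cell count at nodes that lie on no cycle.

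## 3 POLICY ITERATION IN MIN-MAX SYSTEMS

We work with a class of equations that includes (1), Markov decision processes (MDPs), and turn-based stochastic games. Vector inequalities are coordinatewise, and $\rho$ denotes spectral radius.

**Definition 3** *A* system *has finitely many nodes, each a min node or a max node. Node $v$ has a finite nonempty set $S_v$ of* rules. *Rule $s$ has the value*

$$f_s(x)=w(s)+\sum_u a_s(u)x(u),\qquad a_s(u)\ge0.$$

*Let $F_v(x)$ be the minimum or maximum of $f_s(x)$ over $S_v$, according to the type of $v$. A* solution *is a fixed point of $F$. The* envelope *of the system is the matrix*

$$A(v,u)=\max_{s\in S_v}a_s(u).$$

For equations (1), $A(v,u)$ is $1/k(u)$ if $u$ supports $v$, and 0 otherwise. Another example is a game whose players can only delete transitions of a fixed Markov chain, ending the play when a deleted transition is drawn. Its envelope is substochastic.

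A *selection* $\sigma$ picks one rule at each min node. Let $F^\sigma$ be the map obtained by discarding the other rules of the min nodes, so that $F\le F^\sigma$. A fixed point of $F^\sigma$ is called the *cost vector* of $\sigma$.

Throughout, we assume one of two standard conditions:

(i) All policies are transient: there is a vector $\phi>0$ with $\sum_u a_s(u)\phi(u)<\phi(v)$ for all $v$ and all $s\in S_v$.

(ii) All weights are positive, and only nonnegative vectors are considered.

Discounted problems satisfy (i) with $\phi=\mathbf 1$. If $\rho(A)<1$, then (i) holds with $\phi=(I-A)^{-1}\mathbf 1$. BKBs satisfy (ii).

**Lemma 1** *Let $H$ be $F$ or some $F^\sigma$. If $H(x)\le x$, then $H$ has a unique fixed point $c$, and $y\le c\le x$ for every $y$ with $y\le H(y)$. Under (i), a fixed point always exists.*

Proof: $H$ is continuous and monotone. Under (i) it is a contraction in the norm $\max_v|x(v)|/\phi(v)$, and the claims follow by iterating $H$ from $x$ and from $y$.

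Under (ii), the iterates of $x$ decrease to a fixed point $c$, which is positive. Let $y\le H(y)$ and $\lambda=\max_v y(v)/c(v)$. If $\lambda>1$, positivity of the weights gives

$$y\le H(y)\le H(\lambda c)<\lambda H(c)=\lambda c$$

in every coordinate, contradicting the choice of $\lambda$. Thus $y\le c$. Applying this to two fixed points gives uniqueness. $\square$

**Definition 4** *An* improvement sequence *is a sequence of selections $\sigma_0,\sigma_1,\ldots$ with cost vectors $x_0,x_1,\ldots$ such that $f_{\sigma_{t+1}(v)}(x_t)\le x_t(v)$ at every min node $v$. The step from $t$ to $t+1$* examines *a rule $s$ of a min node $v$ if*

$$f_{\sigma_{t+1}(v)}(x_t)\le f_s(x_t).$$

*A* round *is a block of consecutive steps in which every rule of every min node is examined.*

Since $F^{\sigma_{t+1}}(x_t)\le x_t$, Lemma 1 shows that $x_{t+1}$ exists whenever $x_t$ does, and that

$$x_0\ge x_1\ge x_2\ge\cdots.$$

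Every step examines the currently selected rules. *Policy iteration* selects a rule of least value $f_s(x_t)$ at every min node, breaking ties arbitrarily, so each of its steps is a round.

## 4 POLICY ITERATION IN BKBS

### 4.1 THE NUMBER OF ROUNDS

Rules of the same node can overtake one another as costs fall, so their relative order does not measure progress. Instead, we compare each rule with the envelope. Define the *net weight* of $s\in S_v$ as

$$q_s(x)=f_s(x)-(Ax)(v)=w(s)-\sum_u\big(A(v,u)-a_s(u)\big)x(u). \qquad (2)$$

In a BKB, this is the weight of $s$ minus the shares that are offered to $v$ and that $s$ declines.

The coefficients in parentheses are nonnegative, so net weights never decrease along an improvement sequence. The same is true of

$$q_v(x)=F_v(x)-(Ax)(v),$$

which is a minimum or maximum of net weights.

**Theorem 1** *Suppose $\rho(A)\le1$, and let $N$ be the sum of $|S_v|-1$ over the min nodes. After $N$ rounds of any improvement sequence, the cost vector is the solution.*

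Proof: Assume first that there is a row vector $\pi>0$ with $\pi A\le\pi$. Let the $N$-th round end at time $T$, and suppose that $x_T$ is not the solution. Then $r=x_T-F(x_T)$ is nonnegative and nonzero. Put $\theta(v)=q_v(x_T)$, so that

$$(I-A)x_T=\theta+r. \qquad (3)$$

Call a rule $s$ of a min node $v$ *dead* at time $t\le T$ if $q_s(x_t)>\theta(v)$, and *live* otherwise. A dead rule stays dead. Each min node $v$ has a rule $s_v$ with $q_{s_v}(x_T)=\theta(v)$, and this rule is live throughout. Hence at most $N$ rules are dead at time $T$.

We claim that for every $t\le T$, the selection $\sigma_t$ contains a rule that is dead at time $t$. Suppose it does not. At a min node $v$ we then have

$$((I-A)x_t)(v)=q_{\sigma_t(v)}(x_t)\le\theta(v).$$

At a max node $v$ we have

$$((I-A)x_t)(v)=q_v(x_t)\le q_v(x_T)=\theta(v).$$

Subtracting (3) and multiplying by $\pi$ gives

$$(\pi-\pi A)(x_t-x_T)\le-\pi r<0.$$

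Both factors on the left are nonnegative, a contradiction. This proves the claim.

Next we show that a new rule dies in every round. Consider a round from time $a$ to time $b$, and suppose that the same rules are dead at both times, and hence at all times between. If step $t$ of the round examines a live rule $s\in S_v$, then

$$q_{\sigma_{t+1}(v)}(x_t)\le q_s(x_t)\le\theta(v),$$

so $\sigma_{t+1}(v)$ is live. Some step of the round examines $s_v$, and every later step examines the rule currently selected at $v$. Therefore $\sigma_b(v)$ is live for every min node $v$, contradicting the claim.

At least one rule is dead at time 0, so at least $N+1$ are dead at time $T$. This contradiction proves the theorem when $\pi$ exists.

In general, order the strongly connected components $C_1,C_2,\ldots$ of the graph of $A$ so that the equations of $C_i$ involve only $U_i=C_1\cup\cdots\cup C_i$. Let $N_i$ be the contribution of $C_i$ to $N$.

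Suppose that $x_t$ satisfies the equations of $U_{i-1}$. On these coordinates,

$$x_t=F(x_t)\le F^{\sigma_{t+1}}(x_t)\le x_t.$$

By uniqueness in Lemma 1, they never change again. Absorb them into the weights of the rules of $C_i$. The rest of the sequence, restricted to $C_i$, is then an improvement sequence for a system whose envelope is the diagonal block of $A$ on $C_i$.

This block is irreducible or $1\times1$, and has spectral radius at most 1. The Perron-Frobenius theorem supplies the vector $\pi$ for it. Thus $N_i$ further rounds solve $C_i$, and the theorem follows by induction on $i$. $\square$

Switching to a single strictly improving rule is a simplex pivot on the dual of the linear program of [17], by the usual correspondence between policies and bases [19]. Theorem 1 therefore applies to the simplex method as well.

**Corollary 1** *Let the divisor in (1) be conservative, let $N=m-n\ge1$, and start from any selection that has a cost vector. Then:*

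1. *Policy iteration reaches the solution within $N$ steps.*
2. *Scanning the S-nodes cyclically, and pivoting on each one that is improving when reached, takes at most $mN$ pivots.*
3. *Pivoting on a uniformly random improving S-node takes at most $N^2(1+\ln N)$ pivots in expectation.*

Proof: In the diagonal block of $A$ for the component of $u$, column $u$ sums to $d(u)/k(u)\le1$. Hence $\rho(A)\le1$, and part 1 follows. In part 2, each scan is a round if we count idle steps.

In part 3, a step examines the entering rule and all non-improving rules, and at most $N$ rules are improving. After the first step of a round, at most $N-1$ rules are unexamined. While $j$ remain unexamined, the next step examines one of them with probability at least $j/N$. The expected length of a round is thus at most

$$1+\sum_{j=1}^{N-1}\frac Nj\le N(1+\ln N).\qquad\square$$

On general MDPs, these two pivot rules have exponential [2] and subexponential [9] lower bounds, respectively.

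### 4.2 MAX OPERATORS AND NEGATIVE TERMS

In this subsection only, we allow coefficients of either sign. Define

$$A^\pm(v,u)=\max_{s\in S_v}\max\{0,\pm a_s(u)\}.$$

**Theorem 2** *Consider a system with $n$ nodes, $m$ rules, and arbitrary signs. If $\rho(A^++A^-)<1$, it has a unique solution. The solution can be found by solving at most $(m-n+1)^2$ linear systems of order at most $2n$, and hence in strongly polynomial time.*

Proof: Let $B=A^++A^-$ and $\phi=(I-B)^{-1}\mathbf 1$. We have $|F(x)-F(y)|\le B|x-y|$ and $B\phi<\phi$. So $F$ is a contraction in the weighted maximum norm, and it has a unique fixed point.

Suppose first that $A^-=0$. Let $N$ and $N'$ be the sums of $|S_v|-1$ over the min nodes and the max nodes. By Theorem 1, policy iteration computes at most $N+1$ cost vectors.

To compute one of them, substitute $y=-x$ in $x=F^\sigma(x)$. This negates the weights and turns max nodes into min nodes. The resulting system can be taken to have only min nodes, and its envelope is at most $A$. By Theorem 1 it takes at most $N'+1$ linear solves. The total is at most $(N+1)(N'+1)$.

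For arbitrary signs, split the row vector $a_s$ into its positive and negative parts, $a_s=a_s^+-a_s^-$. Introduce a second vector $\bar x$ of unknowns. Replace the equation of each min node by

$$x(v)=\min_{s\in S_v}\big(w(s)+a_s^+x+a_s^-\bar x\big),\qquad \bar x(v)=\max_{s\in S_v}\big(-w(s)+a_s^-x+a_s^+\bar x\big).$$

Do the same at max nodes, with min and max interchanged. The new system has nonnegative coefficients and envelope

$$\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix}.$$

This matrix maps $(\phi,\phi)$ to a strictly smaller vector, so its spectral radius is below 1. The first case applies with $N=N'=m-n$. If $c$ solves the original system, then $(c,-c)$ solves the new one, and is therefore the solution found.

Every linear system solved consists of input coefficients, so Gaussian elimination keeps all numbers of polynomial length. $\square$

To apply this to a BKB, collect the evidence in the tail of one S-node with a new goal I-node as its head, and discard the I-nodes that have no path to the goal. Now use the edge count, replace any minima in (1) by maxima, and negate any of the terms $c(u)/k(u)$.

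Each nonzero entry in column $u$ of $A^+$ or $A^-$ equals $1/k(u)$ and comes from a different S-node. Hence the columns of $A^++A^-$ sum to at most 1. Every node has a path to the goal, whose column is zero, so $\rho(A^++A^-)<1$.

Both variants described as NP-hard in [17], and their combination, are thus strongly polynomial under the edge count. If no term is negated, the head count suffices.

### 4.3 A BOUND INDEPENDENT OF THE NUMBER OF S-NODES

A BKB can have exponentially more S-nodes than I-nodes. The next bound does not involve $m$. Its hypothesis holds within each component under a conservative divisor, once the costs of earlier components are absorbed into the weights. Relations (4) below are a vector analogue of the inequality used by Radzik [14] for the one-dimensional Newton method.

**Theorem 3** *Consider equations (1), possibly with max at some I-nodes. Suppose that each $k(u)$ is at least the head count of $u$ and at most $K$. Along policy iteration, the residual $R_t=\|x_t-F(x_t)\|_1$ is nonincreasing. If $R_0>0$ and $0<\varepsilon<1$, then $R_t\ge\varepsilon R_0$ for at most*

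$$(n+1)\log_2\frac{2(n+1)K}{\varepsilon}$$

*values of $t$.*

Proof: Define

$$g_t(x)=\sum_v\big(x(v)-F^{\sigma_{t+1}}_v(x)\big).$$

Then $g_t(x_t)=R_t$, $g_t(x_{t+1})=0$, and $g_t(x_j)\le R_j$ for all $j$.

Let $z_j\in\mathbb R^{n+1}$ consist of $x_j$ followed by the extra coordinate $-\sum_{v\text{ max}}q_v(x_j)$. These vectors are nonincreasing in $j$. Let $\kappa_t\in\mathbb R^{n+1}$ have extra coordinate 1, and for each I-node $u$ let

$$\kappa_t(u)=1-\sum_{v\text{ min}}a_{\sigma_{t+1}(v)}(u)-\sum_{v\text{ max}}A(v,u).$$

This is a multiple of $1/k(u)$ in $[0,1]$. Thus every nonzero coordinate of $\kappa_t$ lies in $[1/K,1]$.

By (2), $g_t(x_j)=\kappa_t\cdot z_j-\sum_{v\text{ min}}w(\sigma_{t+1}(v))$. Consequently, for $j\le t$,

$$\kappa_t\cdot(z_t-z_{t+1})=R_t,\qquad 0\le\kappa_t\cdot(z_j-z_t)\le R_j-R_t. \qquad (4)$$

In particular, $R_t$ is nonincreasing.

As long as $R_t>0$, define nondecreasing positive vectors by

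$$y_0=\frac{\mathbf 1}{(n+1)R_0},\qquad y_{t+1}=y_t+\frac{z_t-z_{t+1}}{R_t^2}.$$

Put $b_0=R_0^{-2}$ and $b_j=R_j^{-2}-R_{j-1}^{-2}\ge0$. Summation by parts gives $y_t-y_0=\sum_{j<t}b_j(z_j-z_t)$. By (4),

$$\kappa_t\cdot(y_t-y_0)\le\sum_{j<t}b_j(R_j-R_t)=\sum_{j<t}\frac{R_j-R_{j+1}}{R_j^2}\le\frac1{R_t}-\frac1{R_0}.$$

Since $\kappa_t\cdot y_0\le1/R_0$, we obtain

$$\kappa_t\cdot y_t\le\frac1{R_t}=\kappa_t\cdot(y_{t+1}-y_t).$$

Hence some coordinate $u$ has $\kappa_t(u)>0$ and $y_{t+1}(u)\ge2y_t(u)$. Charge step $t$ to this coordinate.

If $R_t\ge\varepsilon R_0$, then $y_t(u)\le K/R_t\le K/(\varepsilon R_0)$. A coordinate that receives $p$ such charges therefore satisfies $2^{p-1}\le(n+1)K/\varepsilon$. Summing over the $n+1$ coordinates gives the bound. $\square$

## 5 IMPLEMENTATION DETAILS

Corollary 1 needs a starting selection that has a cost vector. An acyclic selection will do, since its cost vector is found by substitution. The complete procedure is as follows.

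1. Repeatedly mark an unmarked I-node that has an S-node whose whole tail is marked, and select that S-node. Delete the I-nodes left unmarked, and the S-nodes that mention them. They occur in no inference.
2. Find the strongly connected components. Set $k(u)$ to the maximum of the cell count and $d(u)$.
3. For each component in topological order, treating earlier costs as constants:

   (a) Solve the linear equations of the selected S-nodes.

   (b) If some S-node has a value below the cost of its head, select an S-node of least value at every I-node, and return to (a).

A component with $n$ I-nodes and $m$ S-nodes needs at most $m-n+1$ linear solves. By Theorem 1, step 2 may keep the plain cell count in any component whose envelope already has spectral radius at most 1.

Table 1 traces the example of Section 2. The constant rules are $s1$ and $s4$. The rules on the cycle, $s2$ and $s3$, decline no share and have net weight 1 at all times. Once the net weight of a constant rule exceeds 1, that rule can never be selected again.

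| Time | Selection | Cost of $i1$ | Cost of $i2$ | $q_{s1}$ | $q_{s4}$ |
|---|---|---|---|---|---|
| 0 | $s1,s4$ | 10 | 5 | 7.5 | 0 |
| 1 | $s2,s4$ | 3.5 | 5 | 7.5 | 3.25 |
| 2 | $s2,s3$ | 2 | 2 | 9 | 4 |

Table 1: Trace of Policy Iteration

The iteration on a component can also be stopped early and still yield an underestimate. Let its weights, including absorbed constants, lie between $w_{\min}$ and $w_{\max}$. Suppose that $R_t\le\delta w_{\min}$ with $0<\delta<1$, and put $y=x_t/(1+\delta)$. Every $s\in S_v$ satisfies

$$f_s(y)=\frac{f_s(x_t)+\delta w(s)}{1+\delta}\ge y(v).$$

Lemma 1 then gives $y\le c\le(1+\delta)y$.

For the acyclic start, the coefficient of a selected weight in $x_0(v)$ is the probability that a killed random walk along the shares reaches $v$. Hence $x_0(v)\le nw_{\max}$ and $R_0\le n^2w_{\max}$. By Theorem 3, the stopping condition is met after

$$O\left(n\log\frac{2nKw_{\max}}{\delta\, w_{\min}}\right)$$

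rounds.

## 6 WORST-CASE RESULTS

We first show that the bound $m-n$ is exact, even when $m$ is exponential in $n$.

**Theorem 4** *For every $N\ge1$ there is a BKB with $n=O(\log(N+1))$ and $m=n+N$, whose head and cell counts coincide, on which policy iteration from an acyclic selection takes exactly $N$ steps.*

Proof: Choose $L$ with $2^{L-1}\le N<2^L$, and put $\eta=2^{-L}$. Take a path of I-nodes $v,u_1,\ldots,u_L,g$, each in its own cell. Every node after $v$ has one S-node, of weight 1, whose tail is its predecessor. Add cells $\{z_i^0,z_i^1\}$ for $1\le i\le L$. Each of their members has one S-node, of weight 1, with empty tail.

For $0\le j\le N$, write $j\eta=\sum_{i=1}^L\beta_i2^{-i}$ in binary. Give $v$ an S-node $s_j$ with tail

$$\{u_i:\beta_i=1\}\cup\{z_i^{\beta_i}:1\le i\le L\}.$$

This satisfies Definition 1, with $n=3L+2$ and $m=n+N$. Both counts give $k(u_i)=2$, and $k=1$ elsewhere.

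In a cost vector with $x(v)=\xi$, the share of $u_i$ is $2^{-i}\xi+1-2^{-i}$. Therefore

$$f_{s_j}(x)=w(s_j)+C_j+j\eta\,\xi$$

for a constant $C_j\le2L$. Set

$$p_j=\frac{2L+1}{\eta}+\eta^j,\qquad w(s_j)=(1-j\eta)p_j-C_j>1.$$

Selecting $s_j$ gives $\xi=p_j$. At that cost vector, the improvement offered by $s_i$ is

$$\xi-f_{s_i}(x)=(1-i\eta)(\eta^j-\eta^i).$$

For $i\le j$ this is not positive. For $i=j+1$ it is positive and at least $(1-(j+2)\eta)\eta^j$. For $i\ge j+2$ it is strictly less than $(1-(j+2)\eta)\eta^j$. So policy iteration visits $s_0,s_1,\ldots,s_N$ in turn, and the selection containing $s_0$ is acyclic. $\square$

When $N=2^L-1$, the last selection returns a fraction $1-2^{-L}$ of the cost of $v$ to $v$. Its spectral radius is therefore $1-2^{-\Omega(n)}$, as stated in Section 1.

We now turn to the unrestricted cell count. A node that supports two members of one cell may give its full cost to each of them. This ability to copy a cost is enough to simulate arbitrary games.

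**Theorem 5** *Given a discounted MDP or turn-based stochastic game with rational data, and an integer $\ell\ge1$, one can construct a BKB with the following properties in time polynomial in $\ell$ and the input length. Equations (1) use the cell count, with max at the states of the maximizing player.*

1. *Every cell has at most two members, and $\rho(A)\le1+1/\ell$.*
2. *Selections correspond to policies of the minimizing player. On the states, cost vectors equal policy values plus a fixed constant.*
3. *Policy iteration has the same runs on both instances.*

Proof: View the input as a system in which action $s$ has cost $w_0(s)$ and $\sum_ua_s(u)=\gamma$, where $0<\gamma<1$. Let $D$ be a common denominator of the coefficients.

We first compute each sum $\sum_ua_s(u)x(u)$ by a circuit whose gates add two inputs, halve an input, or copy an input. Multiplication by a positive integer takes logarithmically many additions. For division by $D$, take the least $h$ with $2^h>D$ and use the feedback loop

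$$y=\frac{\xi+(2^h-D)y}{2^h}.$$

The loop has gain below 1, and its only solution is $y=\xi/D$. With copy gates, we arrange that the value of every state and gate is used at most twice.

We turn the circuit into a BKB as follows.

- Each state or gate $z$ becomes an I-node in its own cell. Add a cell $\{z',z''\}$ whose members each have one S-node, with tail $\{z\}$.
- Each use of $z$ is served by a different member of this cell, through a new path of $\ell$ *relays*. A relay has its own cell and one S-node, whose tail is its predecessor.
- A gate has one S-node, whose tail consists of the last relays of its inputs. A state has one S-node per action, whose tail contains the last relay from the circuit of that action.
- The last relay before a halving gate also supports a new I-node, which has its own cell and supports nothing.
- For every two S-nodes with the same head, add a new *switch cell* with two members, and put one member in each of the two tails. Each member has one S-node, with empty tail.

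Definition 1 holds. The cell count is 2 at the last relay before a halving gate, and 1 elsewhere.

Give weight 1 to every S-node that is not an action. For fixed costs $x(u)$ of the states, the equations of the remaining I-nodes have a unique solution, which is positive if the $x(u)$ are. At this solution, the S-node of action $s$ has the value

$$w(s)+C_s+\sum_ua_s(u)x(u),$$

where the constant $C_s\ge0$ can be computed by Gaussian elimination.

Set $w(s)=w_0(s)+M-C_s$, with $M$ large enough that all these weights are positive. The equations of the states are now those of the input, with $M$ added to every cost. This adds $M/(1-\gamma)$ to every policy value and preserves all comparisons between actions, which proves parts 2 and 3.

For part 1, delete the nodes that lie on no cycle. This does not change $\rho(A)$. Of the remaining nodes, only states and gates can have two successors, and none has more. States and gates are more than $\ell$ steps apart on any walk. Hence at most $2^{\lceil t/\ell\rceil}$ walks of length $t$ start at any node. Since all entries of $A$ are at most 1,

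$$\rho(A)\le2^{1/\ell}\le1+1/\ell.\qquad\square$$

**Corollary 2** *For every fixed $\varepsilon>0$ there are BKBs with $\rho(A)\le1+\varepsilon$ under the cell count, in which every S-node belongs to an inference, and on which policy iteration from an acyclic selection can take $2^{m^{\Omega(1)}}$ steps.*

Proof: Zhong and Ye [20] give discounted MDPs with $\nu$ states and encoding length $O(\nu^2)$ on which policy iteration takes $\exp(\Omega(\nu))$ steps from a specified policy. Apply the construction of Theorem 5 with $\ell=\lceil1/\varepsilon\rceil$, with one change. Before adding the switch cells, give each I-node $v$ an extra S-node $e_v$. Its tail will contain only members of switch cells.

Let $x_0$ be the cost vector of the specified policy, using no extra S-node. Choose $w(e_v)$ so that $e_v$ has the constant value $x_0(v)$. This weight is positive, because all S-nodes of $v$ have equally many switch members in their tails, each contributing 1.

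The selection of all the $e_v$ is acyclic and has cost vector $x_0$. Costs only decrease, so no $e_v$ is ever strictly better than the best original rule of $v$. With ties broken against the $e_v$, the long run is reproduced. Since $m$ is polynomial in $\nu$, its length is $2^{m^{\Omega(1)}}$.

Finally, any S-node extends to an inference. Support its tail members outside the switch cells by their extra S-nodes, and support all the switch members involved by their S-nodes with empty tail. $\square$

## 7 CONCLUSION

Conservation of cost makes the cyclic cost-sharing equations solvable in $m-n$ rounds of policy iteration, and this number is exact. The reason is that the net weight of a rule can only rise, and some rule is priced out in every round. The argument needs only that the envelope have spectral radius at most 1. It therefore applies to MDPs and games outside the BKB setting, and no larger constant can replace 1.

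The upper bounds do not cover the unrestricted cell count, and Corollary 2 shows that no polynomial bound on policy iteration can. Raising the divisors to conservative values weakens the heuristic on some cyclic BKBs, and we have not measured the effect of this on search. It also remains open whether the quadratic number of linear solves in Theorem 2 can be made linear.

## References

[1] M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.

[2] D. Avis and O. Friedmann. An exponential lower bound for Cunningham's rule. *Mathematical Programming*, 161, 2017.

[3] O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47, 2009.

[4] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 7, 1970.

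[5] E. Charniak and S. Husain. A new admissible heuristic for minimal-cost proofs. In *AAAI*, 1991.

[6] K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Linear equations with min and max operators: computational complexity. In *AAAI*, 2025. arXiv:2412.12228.

[7] J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

[8] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry*, 42, 2009.

[9] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *STOC*, 2011.

[10] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60, 2013.

[11] A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. *Management Science*, 12, 1966.

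[12] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[13] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.

[14] T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

[15] C. Reisinger and J. H. Witte. On the use of policy iteration as an easy way of pricing American options. *SIAM Journal on Financial Mathematics*, 3, 2012.

[16] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41, 2016.

[17] S. E. Shimony, C. Domshlak, and E. Santos Jr. Cost-sharing in Bayesian knowledge bases. In *UAI*, 1997. arXiv:1302.1567.

[18] K. Sikorski, C. W. Tsay, and H. Woźniakowski. An ellipsoid algorithm for the computation of fixed points. *Journal of Complexity*, 9, 1993.

[19] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36, 2011.

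[20] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.

[21] Computing fixed points of $\ell_1$-contractions in polynomial time. Preprint, arXiv:2612.23939, 2026.
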